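\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\mC}{\mathbb C}
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\K}{\mathbf K}
\newcommand{\M}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
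\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\trans}{^{\mathrm{\scriptscriptstyle T}}}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the limiting spectral law of\\
Kendall's rank correlation matrix under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Wang and Wang on the
limiting spectral distribution of Kendall's rank correlation matrix with
dependent components. One variance computation reduces the matrix to a
deterministic matrix plus independent rank-one terms. These terms are then
exchanged, one at a time, for a fixed complex multiple of their mean. A linear
recursion controls the error, and it replaces the three separate steps of the
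original proof: concentration, convergence of the mean, and uniqueness for the
limiting equation. We also show by an example that the existence of the limit
which defines the Stieltjes transform has to be read as part of the hypotheses
of the theorem.
\end{abstract}

\noindent\emph{MSC2020 subject classifications:} Primary 60B20; secondary 62H20.

\noindent\emph{Keywords:} Hoeffding decomposition, Kendall's $\tau$, limiting
spectral distribution, replacement method.

\section{Introduction}
Rank correlation matrices measure the association among many variables without
any moment condition on the data. When the number of variables is comparable to
the sample size, their eigenvalues do not approach the population eigenvalues,
and random matrix theory describes what happens instead. For a real symmetric
$p\times p$ matrix $\X$ with eigenvalues $\lambda_1,\ldots,\lambda_p$, write
\[
F^{\X}(t)=\frac1p\,\#\{i:\lambda_i\le t\}
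\]
for its \emph{Empirical Spectral Distribution} (ESD). A nonrandom probability
distribution to which a sequence of ESDs converges weakly, in probability, is
called a \emph{Limiting Spectral Distribution} (LSD).

For sample covariance matrices, the LSD goes back to \citet{MP}.
\citet{SB} treated additive deterministic terms by the leave-one-out method that
is now standard, and \citet{RM} allowed such a term together with a general
population covariance. \citet{BZ} showed that independence within an
observation can be replaced by concentration of its quadratic forms. Under a
condition of that kind, \citet{Yaskov} gave a short proof for isotropic vectors
without an additive term, where the limiting equation is a quadratic.

For Kendall's $\tau$ with independent components, \citet{BLR} used the
decomposition of \citet{Hoeffding} to obtain an affine image of the
Mar\v{c}enko--Pastur law. \citet{BE} extended this to other antisymmetric
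kernels. Dependent components were first treated by \citet{LWW}, whose main
theorem is our subject. Given observations $\bx_1,\ldots,\bx_n\in\mR^p$, Kendall's
matrix is
\[
\K_n=\binom n2^{-1}\sum_{i<j}\A_{ij}\A_{ij}\trans,\qquad
\A_{ij}=\sign(\bx_i-\bx_j),
\]
with the sign taken in each coordinate. Its LSD is described by an equation in
two population matrices which need not commute. The usual method shows that the
resolvent nearly satisfies this equation, and must then analyse the equation to
identify the limit.

We proceed in the opposite direction. The hypotheses of the theorem supply a
solution of the equation. We start at the deterministic resolvent built from
that solution, insert the observations one at a time, and check that normalized
traces hardly move. The equation is never analysed, and no concentration theorem
or result of random matrix theory is needed. Table~\ref{tab} compares the two
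proofs.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Task & \citet{LWW} & This paper\\
\hline
Reduction & four-term expansion, two variance lemmas & one variance computation\\
\hline
Concentration & martingale moment inequality & \\
\cline{1-2}
Limit of the mean & leave-one-out expansion, for two traces & one linear recursion\\
\cline{1-2}
Uniqueness & spectral argument using $\bSig_2^{-1/2}$ & \\
\hline
\end{tabular}
\end{table}

The method has several ancestors. Exchanging summands one at a time is
Lindeberg's idea; see \citet{Chatterjee} for its use with resolvents.
\citet{MP} already added rank-one terms successively, which led them to a
first-order differential equation. Our interpolation can be viewed as a discrete
characteristic of such an equation; continuous characteristics are used for
local laws by \citet{SW} and \citet{MM}, among others. The closest argument
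that we know is that of \citet{CM} for ridge regression. They also insert
observations while decreasing a multiple of the population covariance. They work
at a negative real spectral parameter, choose the decrements adaptively, and
use martingale concentration. Here the decrement is a fixed complex number, an
additive matrix is allowed, and the errors are summed by the triangle
inequality. The approximating matrix is, up to centering, that of \citet{LWW}.

Section~\ref{sec:back} fixes notation and states the reduction.
Section~\ref{sec:lsd} states the theorem and the replacement estimate.
Section~\ref{sec:ex} gives an example that clarifies the statement and plays no
part in its proof. All proofs are in the Appendix.

\section{Background on Kendall's matrix}\label{sec:back}
\subsection{Hoeffding decomposition}
The observations are i.i.d.\ and continuous, and both their law and $p$ may
depend on $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm and
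$\|\cdot\|_F$ for the Frobenius norm. For $j\ne i$, put
\[
\A_i=\E(\A_{ij}\mid\bx_i),\qquad \bSig_1=\cov(\A_{12}),\qquad
\bSig_2=\cov(\A_1),\qquad \bSig_3=\bSig_1-2\bSig_2 .
\]
The vectors $\A_i$ are i.i.d.\ with entries in $[-1,1]$. Since
$\A_{12}=-\A_{21}$, they are centered and $\E(\A_{12}\mid\bx_2)=-\A_2$. Hence
$\E\{\A_{12}(\A_1-\A_2)\trans\}=2\bSig_2$, and the Hoeffding remainder
$\A_{12}-\A_1+\A_2$ has covariance $\bSig_3$. In particular $\bSig_3$ is
nonnegative definite, so
\begin{equation}\label{eq:order}
\|2\bSig_2\|\le\|\bSig_1\|.
\end{equation}

\subsection{A preliminary result}
We compare $\K_n$ with
\[
\M_n=\bSig_3+\frac2n\sum_{i=1}^n\A_i\A_i\trans .
\]
The difference $\K_n-\M_n$ is itself a centered U-statistic, so it can be
estimated in one piece.

\begin{proposition}\label{prop:red}
For $n\ge3$,
\[
\E\|\K_n-\M_n\|_F^2\le\frac{18p^2}{n(n-1)}+\frac4n\var(\A_{12}\trans\A_{13}).
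\]
\end{proposition}

\section{The limiting spectral distribution}\label{sec:lsd}
Let $\mC^+$ and $\mC^-$ be the open upper and lower half-planes. A distribution
$F$ is determined by its Stieltjes transform
$s_F(z)=\int(t-z)^{-1}\,dF(t)$, $z\in\mC^+$. The transform of $F^{\K_n}$ is
$s_n(z)=p^{-1}\tr(\K_n-z\bI_p)^{-1}$. The following is Theorem~3.1 of
\citet{LWW}, with the same assumptions (A)--(C). It includes the uniqueness
assertion of their appendix.

\begin{theorem}\label{thm}
Suppose that
\begin{itemize}
\item[(A)] $\var(\A_{12}\trans\A_{13})=o(p^2)$, and
$\var(\A_1\trans\B\A_1)=o(p^2)$ for every sequence of deterministic matrices
$\B$ of bounded spectral norm;
\item[(B)] $\|\bSig_1\|\le C$, and for each $z\in\mC^+$ some $x(z)\in\mC^-$
satisfies
\begin{equation}\label{eq:x}
\frac1{x(z)}=1+\lim_{n\to\infty}\frac2n
\tr\big[(\bSig_3+2x(z)\bSig_2-z\bI_p)^{-1}\bSig_2\big];
\end{equation}
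\item[(C)] $p/n\to c\in(0,\infty)$ as $n\to\infty$.
\end{itemize}
Then, for each $z\in\mC^+$, the solution $x(z)\in\mC^-$ is unique and
\begin{equation}\label{eq:main}
\E\Big|s_n(z)-\frac1p\tr(\bSig_3+2x(z)\bSig_2-z\bI_p)^{-1}\Big|\to0 .
\end{equation}
Consequently, $F^{\K_n}$ converges weakly in probability to a probability
distribution $F$ with Stieltjes transform
\begin{equation}\label{eq:s}
s(z)=\lim_{n\to\infty}\frac1p\tr(\bSig_3+2x(z)\bSig_2-z\bI_p)^{-1}
\end{equation}
whenever this limit exists on $\mC^+$. Otherwise $\K_n$ has no LSD.
\end{theorem}

\begin{remark}
The original statement uses the limit \eqref{eq:s} without listing its existence
among the assumptions. It must be understood as presupposed there, since
Proposition~\ref{prop:ex} shows that it does not follow from (A)--(C).
The approximation \eqref{eq:main} needs only (A)--(C).
\end{remark}

The theorem follows from Proposition~\ref{prop:red} and the next inequality,
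which holds for fixed $n$ and $p$ and for every $x\in\mC^-$. The suprema are over
deterministic complex $p\times p$ matrices.

\begin{proposition}[Replacement]\label{prop:rep}
Let $\by_1,\ldots,\by_n\in\mR^p$ be i.i.d., let $\bT=\E\by_1\by_1\trans$, and
suppose that $\|\bT\|\le L$ and $\|\by_1\|^2\le Ln$. For a deterministic real
symmetric matrix $\bD$, $z\in\mC^+$ and $x\in\mC^-$, put
\begin{gather*}
\bG=\Big(\bD+\frac1n\sum_{i=1}^n\by_i\by_i\trans-z\bI_p\Big)^{-1},\qquad
\bR=(\bD+x\bT-z\bI_p)^{-1},\\
\alpha=\sup_{\|\B\|\le1}\frac1n\E\big|\by_1\trans\B\by_1-\tr(\bT\B)\big|,\qquad
\beta=\Big|1+\frac1n\tr(\bT\bR)-\frac1x\Big|.
\end{gather*}
Then, with a constant $K$ depending only on $L$, $|x|$ and $\Im z$,
\[
\sup_{\|\B\|\le1}\frac1n\E\big|\tr[\B(\bG-\bR)]\big|
\le K\Big(\alpha+\beta+\frac1n\Big).
\]
\end{proposition}

The idea is as follows. Suppose that the current resolvent is $\Q$. To first
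order, adding $\by\by\trans/n$ affects its traces in the same way as adding
$\bT/n$ multiplied by $\{1+n^{-1}\tr(\bT\Q)\}^{-1}$. When $\beta$ is small, this
factor starts close to $x$. Exchanging $x\bT/n$ for $\by\by\trans/n$ then leaves
the traces almost unchanged, and so the factor is still close to $x$ at the next
exchange.

\section{A block ensemble}\label{sec:ex}
If $\bSig_3$ preserves the kernel of $\bSig_2$, then its action on that kernel
enters \eqref{eq:s} but not \eqref{eq:x}. This can happen for Kendall's matrix,
with a population made of independent blocks of size six.

\begin{proposition}\label{prop:ex}
There is a sequence of populations with smooth densities which satisfies
(A)--(C) and for which the limit \eqref{eq:s} exists at no $z\in\mC^+$. For
these populations $\K_n$ has no LSD.
\end{proposition}

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
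\renewcommand{\theHsection}{A\arabic{section}}
Sections~\ref{app:red}--\ref{app:thm} form the complete proof of
Theorem~\ref{thm}. Section~\ref{app:ex} constructs the example.

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}
The kernel $\bH_{ij}=\A_{ij}\A_{ij}\trans-\A_i\A_i\trans-\A_j\A_j\trans$ is
symmetric in $(i,j)$, has mean $\bSig_3$, and satisfies $\|\bH_{ij}\|_F\le3p$.
With $\bV=\cov(\A_{12}\mid\bx_1)$, we have
\[
\K_n-\M_n=\binom n2^{-1}\sum_{i<j}(\bH_{ij}-\bSig_3),\qquad
\E(\bH_{12}\mid\bx_1)=\bV-\bSig_2 .
\]
Expand the square as in \citet{Hoeffding}. Terms with disjoint pairs of indices
are independent. Each pair shares exactly one index with $2(n-2)$ others, and
two such terms are independent given the common observation. Thus
\begin{align*}
\E\|\K_n-\M_n\|_F^2
&=\binom n2^{-1}\Big\{\E\|\bH_{12}-\bSig_3\|_F^2+2(n-2)\,\E\|\bV-\E\bV\|_F^2\Big\}\\
&\le\frac{18p^2}{n(n-1)}+\frac4n\,\E\|\bV\|_F^2 .
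\end{align*}
Given $\bx_1$, the vectors $\A_{12}$ and $\A_{13}$ are independent, with mean
$\A_1$ and covariance $\bV$. Therefore
\[
\var(\A_{12}\trans\A_{13})\ge\E\var(\A_{12}\trans\A_{13}\mid\bx_1)
=\E\big(\|\bV\|_F^2+2\A_1\trans\bV\A_1\big)\ge\E\|\bV\|_F^2 ,
\]
which gives the stated bound. \qed

\section{Proof of Proposition~\ref{prop:rep}}\label{app:rep}
Let $v=\Im z$ and $\delta=\alpha+\beta+1/n$. For $0\le k\le n$, define
\[
\bG_k=\Big(\bD+\frac1n\sum_{i\le k}\by_i\by_i\trans+\frac{n-k}n\,x\bT-z\bI_p\Big)^{-1},
\qquad
e_k=\sup_{\|\B\|\le1}\frac1n\E\big|\tr[\B(\bG_k-\bR)]\big| .
\]
Then $\bG_0=\bR$ and $\bG_n=\bG$, so $e_0=0$ and we must bound $e_n$.

Fix $k\ge1$, write $\by=\by_k$, and define $\Q$ by
\[
\Q^{-1}=\bG_k^{-1}-\frac1n\by\by\trans=\bG_{k-1}^{-1}-\frac xn\bT .
\]
Note that $\Q$ is independent of $\by$. Since $\Im x<0$ and $\bT$ is nonnegative
definite, each matrix $\X$ that we invert to obtain $\bG_k$, $\bG_{k-1}$ or $\Q$
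satisfies $\Im(\bu^*\X\bu)\le-v\|\bu\|^2$ for $\bu\in\mC^p$. So these inverses
exist and have norm at most $1/v$. The resolvent identity gives
\begin{equation}\label{eq:res}
\Q-\bG_k=\frac1n\bG_k\by\by\trans\Q,\qquad
\Q-\bG_{k-1}=\frac xn\bG_{k-1}\bT\Q .
\end{equation}
In particular $\|\Q-\bG_{k-1}\|\le|x|L/(nv^2)$. We shall also use
$|\tr(\bT\X)|\le\|\X\|\tr\bT\le Ln\|\X\|$, valid for any matrix $\X$.

Put $\Delta=1+n^{-1}\by\trans\Q\by-1/x$. Applying the first identity in
\eqref{eq:res} to $\by$ gives $\Q\by=(1/x+\Delta)\bG_k\by$, that is,
$\bG_k\by=x\Q\by-x\Delta\bG_k\by$. Substitute this into the difference of the two
identities in \eqref{eq:res}:
\begin{equation}\label{eq:key}
\bG_{k-1}-\bG_k=\frac xn\Big\{\Q(\by\by\trans-\bT)\Q
+(\Q-\bG_{k-1})\bT\Q-\Delta\,\bG_k\by\by\trans\Q\Big\}.
\end{equation}
Multiply by $\B$ with $\|\B\|\le1$ and take the trace. For the first term,
condition on $\Q$ and apply the definition of $\alpha$ to $\Q\B\Q$. For the other
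two, use the bounds above and $\|\by\|^2\le Ln$. This yields
\begin{equation}\label{eq:step}
\E\big|\tr[\B(\bG_{k-1}-\bG_k)]\big|
\le|x|\Big(\frac\alpha{v^2}+\frac{|x|L^2}{nv^3}+\frac L{v^2}\,\E|\Delta|\Big).
\end{equation}
In $\Delta$, replace $\by\trans\Q\by$ successively by $\tr(\bT\Q)$,
$\tr(\bT\bG_{k-1})$ and $\tr(\bT\bR)$. What remains has modulus $\beta$, so
\begin{equation}\label{eq:Delta}
\E|\Delta|\le\frac\alpha v+\frac{|x|L^2}{nv^2}+Le_{k-1}+\beta .
\end{equation}
By \eqref{eq:step} and \eqref{eq:Delta}, there is $K_0=K_0(L,|x|,v)$ such that
\[
e_k\le e_{k-1}+\frac{K_0}n(e_{k-1}+\delta),\qquad 1\le k\le n.
\]
Hence $e_n+\delta\le(1+K_0/n)^n\delta\le\exp(K_0)\,\delta$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Fix $z\in\mC^+$ and any solution $x\in\mC^-$ of \eqref{eq:x}. Apply
Proposition~\ref{prop:rep} with
\[
\by_i=\sqrt2\,\A_i,\qquad\bT=2\bSig_2,\qquad\bD=\bSig_3,
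\]
so that $\bG=(\M_n-z\bI_p)^{-1}$. By \eqref{eq:order}, $\|\by_1\|^2\le2p$ and (C),
one constant $L$ serves for all $n$. Equation \eqref{eq:x} says that
$\beta\to0$. Also $\alpha\to0$: choose a maximizing $\B$ for each $n$, and apply
the second part of (A) to its real and imaginary parts. Taking $\B=\bT/L$ and
$\B=\bI_p$ in the proposition, we obtain
\[
\E\Big|1+\frac1n\tr(\bT\bG)-\frac1x\Big|\to0,\qquad
\frac1p\,\E|\tr\bG-\tr\bR|\to0 .
\]
The first relation proves uniqueness, because $\bG$ does not depend on $x$. The
second proves \eqref{eq:main}, because
\[
\Big|s_n(z)-\frac1p\tr\bG\Big|
=\frac1p\big|\tr[(\K_n-z\bI_p)^{-1}(\M_n-\K_n)\bG]\big|
\le\frac{\|\K_n-\M_n\|_F}{(\Im z)^2\sqrt p},
\]
and the right side tends to zero in mean square by Proposition~\ref{prop:red},
(A) and (C).

What is left is the usual continuity argument. The matrix $\K_n$ is nonnegative
definite with trace at most $p$. So $F^{\K_n}$ lies in the weakly compact set of
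probability distributions on $[0,\infty)$ with mean at most one. Suppose that the
limit \eqref{eq:s} exists, and fix a countable dense set $Z\subset\mC^+$. By
\eqref{eq:main}, every subsequence has a further subsequence along which, almost
surely, $s_n\to s$ on $Z$. Along it, every weak limit point of $F^{\K_n}$ has
transform $s$ on $Z$, and this determines a single nonrandom distribution $F$.
Thus $F^{\K_n}\to F$ weakly in probability.

Finally, whenever $\K_n$ has an LSD $F$, we have $s_n(z)\to s_F(z)$ in
probability for every $z\in\mC^+$. By \eqref{eq:main}, the limit \eqref{eq:s}
then exists and equals $s_F(z)$. This identifies the transform on all of $\mC^+$
and proves the last assertion. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
For $u$ uniform on $(0,1)$, let $\theta(u)=(u,\,u+\tfrac12,\,-2u)$, with each
coordinate reduced modulo one. The coordinates are uniform and almost surely sum
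to $3/2$; such triples go back to \citet{GR}. A \emph{block} is a vector in
$\mR^6$ consisting of $\theta(u)$ and $\theta(u')$, each reordered by its own
independent uniform permutation. In type~I we take $u'=u$. In type~II, $u'$ is an
independent copy of $u$. Let $p=6n$, and let $\bx_1$ consist of $n$ independent
blocks, all of type~I for odd $n$ and all of type~II for even $n$.

\emph{Population matrices.} These are block diagonal, so $\|\bSig_1\|\le6$. Let
$\bJ$ be the $3\times3$ matrix of ones and $\bP=\bI_3-\bJ/3$. The entries of
$\A_1$ are $2x_{1j}-1$. They have variance $1/3$ and sum to zero in each triple.
By invariance under separate permutations of the triples, the blocks of
$2\bSig_2$ and $\bSig_3$ are, respectively,
\[
\begin{pmatrix}\bP&0\\0&\bP\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}a\bP+b\bJ/3&\tau\bJ\\ \tau\bJ&a\bP+b\bJ/3\end{pmatrix}.
\]
The real numbers $a,b$ depend only on the law of one triple, and so are the same
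for both types. The number $\tau$ is Kendall's correlation between coordinates of
different triples in a block. In type~II, $\tau=0$. In type~I, conditioning on the
values $u_1,u_2$ of $u$ in two observations gives
\[
\tau=\E\Big[\frac19\sum_{k,l=1}^3\sign\{\theta_k(u_1)-\theta_l(u_2)\}\Big]^2
\ge\frac1{81},
\]
since a sum of nine numbers $\pm1$ cannot vanish.

\emph{Assumption (A).} The variable $\A_{12}\trans\A_{13}$ is a sum of $n$
independent bounded terms, so its variance is $O(p)$. Split $\A_1$ into its
independent centered blocks $\ba_j$, and split $\B$, which we may take real
symmetric, accordingly. The variables $\ba_j\trans\B_{jl}\ba_l$, $j\le l$, are
uncorrelated and bounded by $6\|\B_{jl}\|_F$. Hence
$\var(\A_1\trans\B\A_1)\le72\|\B\|_F^2\le72p\|\B\|^2$.

\emph{Assumption (B).} For both types, \eqref{eq:x} reads $1/x=1+4/(a+x-z)$. With
$w=x-1$, this is $w^2+(a+5-z)w+4=0$. The roots have positive product and nonreal
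sum, so one of them lies in $\mC^-$. This gives $x(z)$.

\emph{The limit \eqref{eq:s}.} The normalized trace there equals
\[
\frac16\Big\{\frac4{a+x(z)-z}+\frac{2(b-z)}{(b-z)^2-9\tau^2}\Big\}.
\]
For every $z\in\mC^+$, it alternates between two different values.

To obtain smooth densities, add independent $N(0,n^{-2}\bI_p)$ noise to each
observation. The blocks remain i.i.d., so the proofs of (A) and of
$\|\bSig_1\|\le6$ still apply. By dominated convergence within one block of each
type, $\bSig_1=\E\A_{12}\A_{12}\trans$ and $\bSig_2=\E\A_{12}\A_{13}\trans$ change
by $o(1)$ in spectral norm. The inverses in \eqref{eq:x} and \eqref{eq:s} have
norm at most $1/\Im z$, so both normalized traces change by $o(1)$. Thus (B) holds
with the same $x(z)$, and the limit \eqref{eq:s} still fails to exist. By
Theorem~\ref{thm}, there is no LSD. \qed

\begin{thebibliography}{99}

\bibitem[Bai and Zhou(2008)]{BZ}
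Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without
independence structures in columns. \emph{Statistica Sinica} \textbf{18} 425--442.

\bibitem[Bandeira, Lodhia and Rigollet(2017)]{BLR}
Bandeira, A.~S., Lodhia, A. and Rigollet, P. (2017). Mar\v{c}enko--Pastur law for
Kendall's tau. \emph{Electronic Communications in Probability} \textbf{22}.

\bibitem[Benaych-Georges and Espana(2025)]{BE}
Benaych-Georges, F. and Espana, T. (2025). Random matrices and U-statistics.
arXiv:2509.25551.

\bibitem[Chatterjee(2006)]{Chatterjee}
Chatterjee, S. (2006). A generalization of the Lindeberg principle.
\emph{Annals of Probability} \textbf{34} 2061--2076.

\bibitem[Cheng and Montanari(2024)]{CM}
Cheng, C. and Montanari, A. (2024). Dimension free ridge regression.
\emph{Annals of Statistics} \textbf{52}. arXiv:2210.08571.

\bibitem[Gaffke and R\"uschendorf(1981)]{GR}
Gaffke, N. and R\"uschendorf, L. (1981). On a class of extremal problems in
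statistics. \emph{Mathematische Operationsforschung und Statistik, Series
Optimization} \textbf{12} 123--135.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Annals of Mathematical Statistics} \textbf{19} 293--325.

\bibitem[Li, Wang and Wang(2021)]{LWW}
Li, Z., Wang, C. and Wang, Q. (2021). On eigenvalues of a high-dimensional
Kendall's rank correlation matrix with dependence. arXiv:2109.13624.

\bibitem[Ma and Misiakiewicz(2026)]{MM}
Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample
covariance matrices under quadratic-form concentration. arXiv:2609.09440.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MP}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for
some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} \textbf{1}
457--483.

\bibitem[Rubio and Mestre(2011)]{RM}
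Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of
random matrices. \emph{Statistics \& Probability Letters} \textbf{81} 592--602.

\bibitem[Silverstein and Bai(1995)]{SB}
Silverstein, J.~W. and Bai, Z.~D. (1995). On the empirical distribution of
eigenvalues of a class of large dimensional random matrices. \emph{Journal of
Multivariate Analysis} \textbf{54} 175--192.

\bibitem[von Soosten and Warzel(2019)]{SW}
von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner
matrices. \emph{Electronic Communications in Probability} \textbf{24}.
arXiv:1906.10677.

\bibitem[Yaskov(2016)]{Yaskov}
Yaskov, P. (2016). A short proof of the Marchenko--Pastur theorem. \emph{Comptes
Rendus Math\'ematique} \textbf{354} 319--322. arXiv:1506.04922.

\end{thebibliography}
\end{document}
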